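\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{teo}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{deff}[lemma]{Definition}
\newtheorem{Remark}[lemma]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hn}{\mathbb{H}^n}
\newcommand{\ii}{\mathbf{i}}

\begin{document}

\title[Traffic intensities along geodesics in the Heisenberg group]{Sharp summability of geodesic traffic intensities for smooth transport maps in the Heisenberg group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Traffic intensity, transport density, Heisenberg group, geodesic dimension, Nikodym maximal function}

\begin{abstract}
We study the traffic intensity produced in the Heisenberg group $\Hn$ when a compactly supported measure $\mu\in L^p$ is moved along geodesics by a prescribed map, which need not be optimal. For optimal transport, Circelli and Citti obtained an intensity in $L^p$ when $p<\frac{2n+3}{2n+2}$, the conjugate of the geodesic dimension. We prove that, for smooth maps with no vertical or zero displacement, the sharp range is $p<\frac54$ if $n=1$ and $p<\frac{4n+2}{4n+1}$ if $n\geq2$. Hence, for $n\geq 2$, a family of geodesics can be more congested than one that converges to a point. Summability fails at the endpoint for an analytic volume-preserving map with unbounded marginals, and for a bi-Lipschitz one with bounded marginals.
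\end{abstract}

\maketitle

\section{Introduction}

The transport density of Bouchitt\'e and Buttazzo \cite{BB} records how much mass crosses each region during an optimal transport. Its summability in $\R^d$ was studied by De Pascale and Pratelli \cite{DPP} and by Santambrogio \cite{San}, among others. If the initial measure is in $L^p$ and $p<\frac{d}{d-1}$, then so is the transport density, whatever the target. The exponent is attained when all the mass travels to one point. Carlier, Jimenez and Santambrogio \cite{CJS} extended the notion to arbitrary measures on curves, under the name of traffic intensity, and built on it a continuous model of congestion. In that model the coupling between origins and destinations may be prescribed, and then it has no reason to be optimal.

In the Heisenberg group $\Hn$, optimal transport was developed by Ambrosio and Rigot \cite{AR} and by De Pascale and Rigot \cite{DPR}. Juillet \cite{Jui} proved that contraction along geodesics towards a point is governed by the geodesic dimension $2n+3$, and refined Jacobian inequalities for optimal maps followed in \cite{BKS,BR}. Circelli and Citti \cite{CC} introduced transport densities and congested transport in this setting. They showed in \cite[Proposition 3.5]{CC} that, if $\mu\in L^p$ and
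\begin{equation}\label{ccrange}
p<\frac{2n+3}{2n+2},
\end{equation}
then some optimal plan has its transport density in $L^p$. They also associate with any plan $\gamma$ the traffic plan $Q_\gamma$ that routes it along geodesics \cite[Remark 5.1]{CC}, and they consider the congested problem with $\gamma$ prescribed.

\medskip

In this paper we determine how much of \eqref{ccrange} survives when optimality is replaced by smoothness. In $\R^d$ nothing is lost (Remark \ref{euclid}), so one might expect the geodesic dimension to decide the matter in $\Hn$. This turns out to be true only for $n=1$. Set
\begin{equation}\label{kn}
k_n:=\begin{cases}4,&n=1,\\ 4n+1,&n\geq2,\end{cases}
\qquad
p_n:=1+\frac1{k_n}=\begin{cases}\frac54,&n=1,\\[2pt] \frac{4n+2}{4n+1},&n\geq2.\end{cases}
\end{equation}
We consider compactly supported measures $\mu$, and maps $T$ such that $x^{-1}\cdot T(x)$ stays out of the center of the group, so that geodesics are unique. Theorem \ref{upper} shows that if $T$ is smooth, $\mu\in L^p$ and $1<p<p_n$, then the traffic intensity is in $L^p$. Theorem \ref{analytic} shows that this fails for every finite $p\geq p_n$, for a real-analytic volume-preserving map and two marginals in $L^p$. In Theorem \ref{bounded} the marginals are uniform measures on bounded open sets, the map is bi-Lipschitz, and the intensity is still not in $L^{p_n}$. Thus, for $n\geq2$, the role of the geodesic dimension is taken by $4n+2$, which is twice the topological dimension.

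The number $k_n$ is the highest finite order at which the Jacobian of a $2n$-parameter family of geodesics can vanish along one of them. Geodesics issuing from a point only reach order $2n+2$. A geodesic is in general a helix, along which the vertical coordinate drifts linearly in the angle $\tau$. As a result the Jacobian has the form $A(\tau)+\tau B(\tau)$, with $A$ and $B$ trigonometric polynomials of degree at most $n$. For $n\geq2$ we show that the variations of a helix are rich enough to make $-A/B$ the Pad\'e approximant of $\tau$, which gives order $4n+1$.

The idea that a degenerate Jacobian compresses a family of curves comes from the curved Kakeya and Nikodym problems: see Bourgain \cite{Bou}, Minicozzi and Sogge \cite{MS}, Wisewell \cite{Wis}, and the contact orders of Dai, Gong, Guo and Zhang \cite{DGGZ}. The Kakeya inequality of F\"assler, Pinamonti and Wald \cite{FPW} in $\mathbb H^1$ concerns horizontal lines only. To count preimages we use Taylor approximation and B\'ezout's theorem, a method due to Yomdin \cite{YC} and applied to families of lines by Katz and Rogers \cite{KR}. To our knowledge, the value of $k_n$ for $n\geq2$ and the resulting threshold are new. They also show that, for $n\geq2$, the Nikodym maximal operator along geodesics loses a power of the scale on $L^q$ for every $q<4n+2$ (Theorem \ref{nikodym}).

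Two questions are left open. We do not know whether summability can fail in the range \eqref{ccrange} when the map is smooth and $\mu$ is bounded at the same time. For maps that are only Lipschitz, our positive result is limited to absolute continuity.

\medskip

Section 2 fixes the notation and recalls the description of geodesics. Section 3 computes the Jacobians of families of geodesics and their maximal order of vanishing. Section 4 contains the summability estimate, and Section 5 the examples and their consequences.

\section{Preliminaries}

\subsection{The Heisenberg group $\Hn$}
We write $\Hn=\C^n\times\R\simeq\R^d$, with $d:=2n+1$, and we denote the imaginary unit by $\ii$. The group law is
\[
(w,z)\cdot(\tilde w,\tilde z)=\Big(w+\tilde w,\ z+\tilde z+\tfrac12\omega(w,\tilde w)\Big),\qquad \omega(w,\tilde w):=\operatorname{Im}\sum_{j=1}^n\overline{w_j}\,\tilde w_j .
\]
The center is $L=\{0\}\times\R$. The Lebesgue measure $\mathcal L^d$ is invariant under translations; we also write $|A|$ for the Lebesgue measure of a set. A Lipschitz curve $(w,z)$ is \emph{horizontal} if $z'=\frac12\omega(w,w')$, and its length is $\int|w'|$. Minimizing the length defines the Carnot--Carath\'eodory distance $d_{CC}$. A \emph{geodesic} is a minimizer with constant speed. Balls, neighborhoods and regularity of maps are always meant in the Euclidean sense.

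\subsection{Geodesics}
For $\chi\in\C^n\setminus\{0\}$ and $\theta\in\R$, let
\begin{equation}\label{sigma}
\sigma_{\chi,\theta}(t):=\left(\frac{e^{\ii\theta t}-1}{\ii\theta}\,\chi,\ \frac{\theta t-\sin\theta t}{2\theta^2}\,|\chi|^2\right),\qquad t\in\R,
\end{equation}
with $\sigma_{\chi,0}(t)=(t\chi,0)$. This is a real-analytic function of $(\chi,\theta,t)$. Let $E:=\{(x,\tilde x):x^{-1}\cdot\tilde x\notin L\}$, an open subset of $\Hn\times\Hn$. The next result is classical; see \cite{AR,Jui} and \cite[Section 2]{CC}.

\begin{teo}\label{geod}
The map $(\chi,\theta)\mapsto\sigma_{\chi,\theta}(1)$ is a smooth diffeomorphism of $(\C^n\setminus\{0\})\times(-2\pi,2\pi)$ onto $\Hn\setminus L$. If $x^{-1}\cdot\tilde x=\sigma_{\chi,\theta}(1)$ with $|\theta|<2\pi$, then $d_{CC}(x,\tilde x)=|\chi|$, and the unique geodesic from $x$ to $\tilde x$ defined on $[0,1]$ is
\[
S_t(x,\tilde x):=x\cdot\sigma_{\chi,\theta}(t).
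\]
\end{teo}

It is convenient to parametrize geodesics with $\theta\neq0$ by their angle. For $a\in\Hn$ and $b\in\C^n\setminus\{0\}$, we call \emph{helix} the horizontal curve
\[
\Gamma_{a,b}(\tau):=a\cdot\Big(e^{\ii\tau}b,\ \tfrac12|b|^2\tau\Big),\qquad\tau\in\R .
\]
Its speed is $|b|$, and the group law gives, for $\theta\neq0$,
\begin{equation}\label{helix}
\Gamma_{a,b}(\tau_0+\theta t)=\Gamma_{a,b}(\tau_0)\cdot\sigma_{\chi,\theta}(t),\qquad\chi=\ii\theta e^{\ii\tau_0}b.
\end{equation}
Hence an arc of helix whose angle is in $(0,2\pi)$ is the unique geodesic between its endpoints, and these form a pair in $E$.

\subsection{Traffic intensity along geodesics}

\begin{deff}
Let $K\subset\Hn$ be compact. A continuous map $T:K\to\Hn$ is \emph{admissible} if $(x,T(x))\in E$ for all $x\in K$. It is of class $C^r$ if it has a $C^r$ extension to a neighborhood of $K$. Given a finite positive measure $\mu$ on $K$, the \emph{traffic intensity} $i_{T,\mu}$ is the measure defined by
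\begin{equation}\label{intensity}
\int\phi\,di_{T,\mu}:=\int_K\int_0^1\phi\big(S_t(x,T(x))\big)\,d_{CC}(x,T(x))\,dt\,d\mu(x),\qquad\phi\in C_c(\Hn).
\end{equation}
\end{deff}

In the notation of \cite{CC}, this is $i_{Q_\gamma}$ for $\gamma=(\mathrm{Id}\otimes T)_\#\mu$. It is the horizontal transport density when $\gamma$ is optimal. Note that $i_{T,\mu}$ is additive in $\mu$. We identify absolutely continuous measures with their densities, and we write $\|\cdot\|_p$ for the $L^p$ norm.

Both the upper and the lower bounds use the following form of the area formula.

\begin{lemma}\label{area}
Let $A\subset\R^d$ be a bounded Borel set and $\Phi:\R^d\to\R^d$ a Lipschitz map whose Jacobian determinant $J$ is nonzero a.e.\ on $A$. Let $f\in L^1(A)$, $f\geq0$, and $1<p<\infty$. Then $\Phi_\#(f\mathcal L^d)\ll\mathcal L^d$ and
\[
\|\Phi_\#(f\mathcal L^d)\|_p^p\geq\int_Af^p|J|^{1-p}.
\]
If every point has at most $M$ preimages in $A$, then $\|\Phi_\#(f\mathcal L^d)\|_p^p\leq M^{p-1}\int_Af^p|J|^{1-p}$.
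\end{lemma}

\begin{proof}
By the area formula, the density at a.e.\ $\xi$ is the sum of $f/|J|$ over $A\cap\Phi^{-1}(\xi)$. For nonnegative numbers one has $\sum\alpha_l^p\leq(\sum\alpha_l)^p$, and $(\sum\alpha_l)^p\leq M^{p-1}\sum\alpha_l^p$ if there are at most $M$ of them. It remains to integrate in $\xi$ and to use the area formula again.
\end{proof}

\section{Jacobians of families of geodesics}

From now on $k:=k_n$, as in \eqref{kn}, and $m:=n-1$. We denote by $\mathcal T_j$ the space of real trigonometric polynomials of degree at most $j$, which has dimension $2j+1$.

\subsection{Variations of a helix}
A \emph{variation field} along $\Gamma=\Gamma_{a,b}$ is a directional derivative of $\Gamma_{a,b}(\tau)$ with respect to $(a,b)$, seen as a function of $\tau$ with values in $\R^d$. Consider the spaces of functions
\[
\mathcal Z:=\operatorname{span}\{1,\tau,\cos\tau,\sin\tau\},\qquad
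\mathcal Y:=\Big\{\cos\tfrac\tau2\;u+\sin\tfrac\tau2\;v:\ u,v\in\R^{2m}\Big\}.
\]
Given $2n$ pairs $(\zeta_l,\eta_l)\in\mathcal Z\times\mathcal Y$, we form the $2n\times2n$ determinant
\begin{equation}\label{Delta}
\Delta(\tau):=\det\begin{pmatrix}\zeta_1&\cdots&\zeta_{2n}\\ \zeta_1'&\cdots&\zeta_{2n}'\\ \eta_1&\cdots&\eta_{2n}\end{pmatrix}.
\end{equation}
For $n=1$ the rows $\eta_l$ are absent.

\begin{lemma}\label{variation}
For every helix $\Gamma$ there is a surjective linear map $V\mapsto(\zeta,\eta)$, from its variation fields onto $\mathcal Z\times\mathcal Y$, such that
\[
\det(V_1,\dots,V_{2n},\Gamma')=\pm\Delta
\]
for all variation fields $V_1,\dots,V_{2n}$, with a sign independent of $\tau$.
\end{lemma}

\begin{proof}
Unitary transformations of $\C^n$ act on $\Hn$ as volume-preserving automorphisms and send helices to helices. So we may assume that $b=(R,0,\dots,0)$ with $R>0$. Write $a=(c,\kappa)$ and $\Gamma=(w,z)$, so that $w=c+e^{\ii\tau}b$. Let $V=(\hat w,\hat z)$ be the derivative in the direction $(\hat c,\hat\kappa,\hat b)$. Then $\hat w=\hat c+e^{\ii\tau}\hat b$. We define
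\[
\zeta:=\hat z-\tfrac12\omega(w,\hat w),\qquad\eta:=e^{-\ii\tau/2}(\hat w_2,\dots,\hat w_n)\in\C^m\simeq\R^{2m}.
\]
Differentiating the horizontality condition gives $\hat z'=\frac12\omega(\hat w,w')+\frac12\omega(w,\hat w')$. Therefore
\[
\zeta'=\omega(\hat w,w')=R\operatorname{Re}\big(e^{-\ii\tau}\hat w_1\big)=R\operatorname{Re}\big(\hat b_1+e^{-\ii\tau}\hat c_1\big).
\]
As $\hat b_1$ and $\hat c_1$ vary, $\zeta'$ ranges over $\mathcal T_1$. Changing $\hat\kappa$ adds an arbitrary constant to $\zeta$. The components of $\eta$ are
\[
\cos\tfrac\tau2\,(\hat b_j+\hat c_j)+\sin\tfrac\tau2\;\ii(\hat b_j-\hat c_j),\qquad 2\leq j\leq n.
\]
Hence $(\zeta,\eta)$ ranges over all of $\mathcal Z\times\mathcal Y$.

For fixed $\tau$, the linear map of $\R^d$
\[
(\hat w,\hat z)\longmapsto\Big(\operatorname{Im}(e^{-\ii\tau}\hat w_1),\ \hat z-\tfrac12\omega(w,\hat w),\ \operatorname{Re}(e^{-\ii\tau}\hat w_1),\ e^{-\ii\tau/2}(\hat w_2,\dots,\hat w_n)\Big)
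\]
is composed of a shear, rotations and a fixed permutation of the coordinates. Its determinant is thus $\pm1$, independently of $\tau$. It sends $\Gamma'$ to $(R,0,0,0)$ and $V$ to $(*,\zeta,\zeta'/R,\eta)$. Expanding along the column of $\Gamma'$ gives the formula.
\end{proof}

This description yields a linear differential equation for the Jacobian. Consider the operator of order $k+1$
\[
\mathcal D_\theta:=\partial_t(\partial_t^2+\theta^2)^2\quad\text{if }n=1,\qquad
\mathcal D_\theta:=\partial_t^2\prod_{j=1}^n(\partial_t^2+j^2\theta^2)^2\quad\text{if }n\geq2.
\]

\begin{prop}\label{ode}
Every determinant \eqref{Delta} belongs to $\mathcal T_n\oplus\tau\mathcal T_n$ and solves $\mathcal D_1\Delta=0$. Moreover, let $y\mapsto(x(y),\chi(y),\theta(y))$ be differentiable at a point $\bar y\in\R^{2n}$, with $\chi(\bar y)\neq0$, and set
\[
\Phi(y,t):=x(y)\cdot\sigma_{\chi(y),\theta(y)}(t).
\]
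Then $J(t):=\det D\Phi(\bar y,t)$ solves $\mathcal D_{\theta(\bar y)}J=0$.
\end{prop}

\begin{proof}
Let $W(f,g):=fg'-f'g$. Computing on the basis of $\mathcal Z$, one finds that $W(f,g)$ lies in
\[
\mathcal W:=\operatorname{span}\{1,\cos\tau,\sin\tau,\tau\cos\tau,\tau\sin\tau\}
\]
for all $f,g\in\mathcal Z$. If $n=1$, then $\Delta\in\mathcal W=\ker\mathcal D_1$. If $n\geq2$, the Laplace expansion along the first two rows gives
\begin{equation}\label{laplace}
\Delta=\sum_{l<l'}\pm W(\zeta_l,\zeta_{l'})\,\det(\eta_j)_{j\neq l,l'}.
\end{equation}
Each minor in \eqref{laplace} is a homogeneous polynomial of degree $2m$ in $\cos\frac\tau2$ and $\sin\frac\tau2$, so it belongs to $\mathcal T_m$. Hence $\Delta\in\mathcal T_n\oplus\tau\mathcal T_n=\ker\mathcal D_1$.

Suppose now that $\theta:=\theta(\bar y)\neq0$. By \eqref{helix}, for $y$ near $\bar y$ we can write $\Phi(y,t)=\Gamma_{a(y),b(y)}(\theta(y)t)$, with $a$ and $b$ differentiable at $\bar y$. At $\bar y$ we have
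\[
\partial_t\Phi=\theta\,\Gamma'(\theta t),\qquad\partial_{y_l}\Phi=V_l(\theta t)+t\,(\partial_{y_l}\theta)\,\Gamma'(\theta t),
\]
for some variation fields $V_l$. By Lemma \ref{variation}, $J(t)=\pm\theta\Delta(\theta t)$, and the equation follows. Finally, $J$ and its derivatives depend continuously on the value and the differential of $(x,\chi,\theta)$ at $\bar y$. The case $\theta(\bar y)=0$ thus follows by adding a small constant to $\theta(\cdot)$ and passing to the limit.
\end{proof}

\subsection{Maximal focusing}
By Proposition \ref{ode}, a Jacobian that is not identically zero cannot vanish to order larger than $k$. We now prove that order $k$ does occur.

\begin{prop}\label{focus}
There are pairs $(\zeta_l,\eta_l)\in\mathcal Z\times\mathcal Y$ such that $\Delta$ vanishes at $\tau=0$ to order exactly $k$.
\end{prop}

\begin{proof}
Let $g(\tau):=\tau-\sin\tau$. For $n=1$ it is enough to take
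\[
\Delta=W(g,1-\cos\tau)=\tau\sin\tau-2+2\cos\tau=-\tfrac1{12}\tau^4+O(\tau^6).
\]

Let $n\geq2$, so that $m\geq1$. We first choose the columns so that $\Delta$ depends linearly on the remaining data. Let $e_1,\dots,e_{2m}$ be the standard basis of $\R^{2m}$, and put $e_0=e_{2m+1}:=0$. We take one pair equal to $(g,0)$. The other $2m+1$ pairs are $(f_j,\eta_j)$, for $0\leq j\leq2m$, where $f_j\in\mathcal Z$ is arbitrary and
\[
\eta_j:=\sin\tfrac\tau2\;e_j+\cos\tfrac\tau2\;e_{j+1}.
\]
If $\eta_j$ is removed from $(\eta_0,\dots,\eta_{2m})$, the remaining matrix is block diagonal with two triangular blocks. Its determinant is
\[
q_j:=\big(\cos\tfrac\tau2\big)^j\big(\sin\tfrac\tau2\big)^{2m-j}.
\]
In \eqref{laplace}, every minor that contains the zero column vanishes. Therefore
\[
\Delta=\sum_{j=0}^{2m}\pm\,q_j\,W(f_j,g),
\]
with fixed signs. The functions $q_0,\dots,q_{2m}$ are linearly independent, so they form a basis of $\mathcal T_m$. As the $f_j$ vary, $\Delta$ then ranges over the whole vector space
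\[
\mathcal V:=\operatorname{span}\{P\,W(f,g):\ P\in\mathcal T_m,\ f\in\mathcal Z\}\subset\mathcal T_n\oplus\tau\mathcal T_n.
\]

Next we bound the dimension of $\mathcal V$ from below. We have
\[
W(1,g)=1-\cos\tau,\qquad W(1+\cos\tau,g)=\tau\sin\tau,\qquad W(\sin\tau,g)=\sin\tau-\tau\cos\tau .
\]
Consider the linear map $A+\tau B\mapsto B$ on $\mathcal V$. Its image contains $\mathcal T_m\sin\tau+\mathcal T_m\cos\tau$, which equals $\mathcal T_{m+1}$ because $m\geq1$. Its kernel contains $(1-\cos\tau)\mathcal T_m$. Hence
\[
\dim\mathcal V\geq(2m+3)+(2m+1)=4n.
\]

Since $g=O(\tau^3)$, every element of $\mathcal V$ is $O(\tau^2)$ at the origin. The $4n-1$ linear conditions $\Delta^{(j)}(0)=0$, $2\leq j\leq4n$, therefore have a nonzero solution $\Delta\in\mathcal V$, and this solution is $O(\tau^{4n+1})$. It solves the equation $\mathcal D_1\Delta=0$, of order $4n+2$, so $\Delta^{(4n+1)}(0)\neq0$.
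\end{proof}

\begin{Remark}
For $n\geq2$, write $\Delta=A+\tau B$ and substitute $\xi=e^{\ii\tau}$. Then $-A/B$ becomes the classical diagonal Pad\'e approximant of degree $2n$ of $-\ii\log\xi$ at $\xi=1$. In $\mathbb H^2$, up to a constant factor,
\[
\Delta(\tau)=\tau\,(108+96\cos\tau+6\cos2\tau)-160\sin\tau-25\sin2\tau=\tfrac1{210}\tau^9+O(\tau^{11}),
\]
whereas the geodesics through a point give order $6$.
\end{Remark}

\section{$p$-summability of traffic intensities}

In view of Lemma \ref{area}, we have to control the set where the Jacobian is small, and the number of geodesics that cross a given point.

\begin{lemma}\label{sublevel}
There is $C=C(n)$ such that, if $|\theta|\leq2\pi$, $\mathcal D_\theta f=0$ and $|f(0)|\geq1$, then
\[
|\{t\in[0,1]:|f(t)|\leq\lambda\}|\leq C\lambda^{1/k}\qquad\text{for all }\lambda>0.
\]
\end{lemma}

\begin{proof}
Dividing $f$ by a number at least $1$ can only enlarge its sublevel sets. We may therefore replace the assumption on $f(0)$ with $\max_{j\leq k}|f^{(j)}(0)|=1$. The operator $\mathcal D_\theta$ is monic, of order $k+1$, with bounded coefficients. Gronwall's inequality, used forwards and backwards, gives constants $c_0,C_0>0$ depending only on $n$ such that
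\[
\max_{j\leq k}|f^{(j)}(t)|\geq2c_0,\qquad\max_{j\leq k+1}|f^{(j)}(t)|\leq C_0,\qquad t\in[0,1].
\]
Split $[0,1]$ into a bounded number of intervals of length at most $c_0/C_0$. On each of them there is $j\leq k$ such that $|f^{(j)}|\geq c_0$ throughout. We may assume $\lambda<c_0$, since otherwise the claim is trivial. If $j=0$, the interval does not meet $\{|f|\leq\lambda\}$. If $j\geq1$, the intersection has measure at most $C_j(\lambda/c_0)^{1/j}\leq C_j(\lambda/c_0)^{1/k}$, by the one-dimensional sublevel set estimate \cite[Section 2]{CCW}.
\end{proof}

The next lemma follows the method of Yomdin; compare \cite{YC} and \cite[Section 3]{KR}.

\begin{lemma}\label{count}
Let $Q\subset\R^d$ be a compact box and $r\geq2$ an integer. Let $\Phi$ be an $\R^d$-valued map of class $C^r$, with bounded $C^r$ norm, on a neighborhood of $Q$. Then, for all $\xi\in\R^d$ and $0<\lambda\leq1$,
\[
\#\{u\in Q:\ \Phi(u)=\xi,\ |\det D\Phi(u)|\geq\lambda\}\leq C\lambda^{-2d/r}.
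\]
The constant depends only on $r$, on $Q$, on the neighborhood and on the bound for the norm.
\end{lemma}

\begin{proof}
Call \emph{good} the points to be counted. At a good point $u$, Cramer's rule gives $\|D\Phi(u)^{-1}\|\leq C/\lambda$. Let $\varepsilon\in(0,1)$ be a small constant, and set
\[
\ell:=\varepsilon\lambda^{2/r},\qquad\varrho:=\varepsilon\lambda\leq\ell .
\]
We can cover $Q$ with $C\ell^{-d}$ balls $B(u_0,\ell)$ centered in $Q$. It is thus enough to prove that each of them contains at most $(r-1)^d$ good points.

Let $P$ be the Taylor polynomial of $\Phi$ at $u_0$ of degree $r-1$. Since $r\geq2$, on $B(u_0,2\ell)$ we have
\[
|\Phi-P|\leq C\ell^r\leq C\varepsilon^2\lambda^2,\qquad\|D\Phi-DP\|\leq C\ell^{r-1}\leq C\varepsilon\lambda .
\]
Let $u\in B(u_0,\ell)$ be good. If $\varepsilon$ is small enough, then on $\overline{B(u,\varrho)}$
\[
\|D\Phi(u)^{-1}D\Phi-I\|\leq\tfrac14,\qquad\|D\Phi(u)^{-1}DP-I\|\leq\tfrac14 .
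\]
By the first inequality $\Phi$ is injective on this ball. Hence the balls $\overline{B(u,\varrho/2)}$ associated with distinct good points are disjoint. By the second one, the map
\[
v\longmapsto v-D\Phi(u)^{-1}(P(v)-\xi)
\]
is $\frac14$-Lipschitz on $\overline{B(u,\varrho/2)}$. It moves $u$ by at most $C\varepsilon^2\lambda\leq\varrho/4$, so it has a fixed point in that ball. This fixed point solves $P=\xi$, and $DP$ is invertible there. By B\'ezout's theorem, the system $P=\xi$ has at most $(r-1)^d$ nondegenerate solutions.
\end{proof}

We can now prove the main estimate.

\begin{teo}\label{upper}
Let $T$ be an admissible map on a compact set $K\subset\Hn$, and let $\mu\ll\mathcal L^d$ be a finite positive measure on $K$.
\begin{enumerate}
\item If $T$ is Lipschitz, then $i_{T,\mu}\ll\mathcal L^d$.
\item If $T$ is of class $C^r$, with $r\geq2$ an integer, and
\begin{equation}\label{range}
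1<p<1+\frac{r}{k_n(r+4n+2)},
\end{equation}
then $\|i_{T,\mu}\|_p\leq C\|\mu\|_p$, with $C$ independent of $\mu$.
\end{enumerate}
In particular, if $T$ is of class $C^\infty$, the estimate holds for all $1<p<p_n$.
\end{teo}

\begin{proof}
Extend $T$, with the same regularity, to a neighborhood of $K$ on which $(x,T(x))\in E$. By Theorem \ref{geod},
\[
S_t(x,T(x))=x\cdot\sigma_{\chi(x),\theta(x)}(t),
\]
where $\chi$ and $\theta$ are locally as regular as $T$ and $|\theta|<2\pi$. We use this formula for all $t\in\R$.

Since $i_{T,\mu}$ is additive in $\mu$, by compactness we may assume that $\mu$ is supported in a small cube centered at a point $x_0\in K$. Choose a real coordinate $s$ of $\C^n$ along which $\chi(x_0)$ has a nonzero component, and let $y\in\R^{2n}$ denote the other coordinates of $\Hn$. We write the cube as $Q'\times I$ and the density of $\mu$ as $\rho(y,s)$. For $s\in I$, define
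\[
\Phi_s(y,t):=S_t\big((y,s),T(y,s)\big),\qquad J_s:=\det D\Phi_s .
\]
By \eqref{intensity},
\[
i_{T,\mu}=\int_Ii_s\,ds,\qquad i_s:=(\Phi_s)_\#\big(\rho(y,s)\,|\chi(y,s)|\,dy\,dt\big),
\]
where $(y,t)$ ranges over $Q:=Q'\times[0,1]$.

Since $\Phi_s(y,0)=(y,s)$, the number $|J_s(y,0)|$ is the modulus of the $s$-component of $\chi(y,s)$. If the cube is small, it is bounded below by a positive constant. Proposition \ref{ode} and Lemma \ref{sublevel} then give
\begin{equation}\label{small}
|\{t\in[0,1]:|J_s(y,t)|\leq\lambda\}|\leq C\lambda^{1/k},\qquad\lambda>0,
\end{equation}
whenever $(\chi,\theta)(\cdot,s)$ is differentiable at $y$. By Rademacher's theorem, this is the case for a.e.\ $y$. In particular $J_s\neq0$ a.e.\ on $Q$, so $i_s\ll\mathcal L^d$ for a.e.\ $s$ by Lemma \ref{area}. This proves (1).

To prove (2), split $Q$, up to a null set, into
\[
A_0:=\{|J_s|>\tfrac12\},\qquad A_j:=\{2^{-j-1}<|J_s|\leq2^{-j}\},\quad j\geq1,
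\]
and let $i_{s,j}$ be the contribution of $A_j$ to $i_s$. The maps $\Phi_s$ are bounded in $C^r$ on a fixed neighborhood of $Q$, uniformly in $s$. By Lemma \ref{count}, every point has at most $C2^{2dj/r}$ preimages in $A_j$. Lemma \ref{area} and \eqref{small} yield
\[
\|i_{s,j}\|_p^p\leq C\,2^{\frac{2dj}{r}(p-1)}\;2^{j(p-1)}\;2^{-j/k}\int_{Q'}\rho(y,s)^p\,dy .
\]
Condition \eqref{range} says exactly that $(p-1)(1+\frac{2d}r)<\frac1k$. We can therefore sum over $j$, and obtain $\|i_s\|_p\leq C\|\rho(\cdot,s)\|_{L^p(Q')}$. The estimate follows by integrating in $s$ and using the inequalities of Minkowski and H\"older.
\end{proof}

\begin{Remark}\label{euclid}
For a family of segments in $\R^d$, the Jacobian is a polynomial in $t$ of degree at most $d-1$. For smooth maps without fixed points, the same proof then gives the range $p<\frac d{d-1}$, which is the one known for optimal plans.
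\end{Remark}

\begin{Remark}
Some regularity of the map is necessary even for absolute continuity. Let $Z\subset\C$ be a Nikodym set \cite{Fal}, that is, a Borel null set such that through a.e.\ $w_1\in\C$ there is a line contained in $Z\cup\{w_1\}$. Select measurably a unit vector $e(w_1)$ such that $w_1+te(w_1)\in Z$ for a.e.\ $t$, and let $T(w,z):=(w,z)\cdot(e(w_1),0,\dots,0)$. For $\mu\ll\mathcal L^d$, the measure \eqref{intensity} is concentrated on the null set $\{w_1\in Z\}$.
\end{Remark}

\section{Sharpness of the exponent}

\subsection{A focusing family of geodesics}
Let $\Gamma$ be a helix with $|b|=1$. By Lemma \ref{variation} and Proposition \ref{focus}, there are variation fields $V_1,\dots,V_{2n}$ such that $\det(V_1,\dots,V_{2n},\Gamma')$ vanishes at $\tau=0$ to order exactly $k$. Choose an affine map $y\mapsto(a(y),b(y))$ on $\R^{2n}$ such that
\[
\Psi(y,\tau):=\Gamma_{a(y),b(y)}(\tau)
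\]
satisfies $\Psi(0,\cdot)=\Gamma$ and $\partial_{y_l}\Psi(0,\cdot)=V_l$. The function $\mathcal J:=\det D\Psi$ is real-analytic and not identically zero, and
\begin{equation}\label{Jbound}
|\mathcal J(y,\tau)|\leq C\big(|\tau|^k+|y|\big),\qquad|y|\leq1,\quad|\tau|\leq1.
\end{equation}

We transport mass along these helices, from one side of the focus to the other. Fix $\tau_*\in(0,\frac18)$ such that $\mathcal J(0,\pm\tau_*)\neq0$. Near $(0,\pm\tau_*)$ the map $\Psi$ is a diffeomorphism, and we can replace $\tau$ with the variable
\[
v=\int_{\pm\tau_*}^\tau|\mathcal J(y,\tilde\tau)|\,d\tilde\tau .
\]
Let $\tau_\pm(y,v)$ be the inverse function, and set
\[
F_\pm(y,v):=\Psi(y,\tau_\pm(y,v)).
\]
Write $B_\delta$ for the ball of radius $\delta$ centered at $0\in\R^{2n}$. If $r_0\in(0,\frac12)$ is small, then $F_\pm$ are real-analytic volume-preserving diffeomorphisms on a neighborhood of $\mathcal B:=\overline{B_{r_0}}\times[-r_0,r_0]$, and
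\[
|\tau_\pm\mp\tau_*|<\tfrac{\tau_*}2,\qquad\tfrac12\leq|b(y)|\leq2\qquad\text{on }\mathcal B .
\]
Define
\[
T_*:=F_+\circ F_-^{-1}\qquad\text{on }K_*:=F_-(\mathcal B).
\]
By \eqref{helix}, $T_*$ is admissible. The geodesic from $F_-(y,v)$ to $F_+(y,v)$ is an arc of the helix $\Psi(y,\cdot)$, and it contains the portion $|\tau|\leq\tau_*/2$.

Given a nonnegative $f\in L^1(B_{r_0})$, let $\mu_f$ be the measure on $K_*$ whose density at $F_-(y,v)$ is $f(y)$. Since $F_\pm$ preserve volume,
\begin{equation}\label{norms}
\|\mu_f\|_p^p=\|(T_*)_\#\mu_f\|_p^p=2r_0\int_{B_{r_0}}f^p\,dy .
\end{equation}

\begin{lemma}\label{lower}
For every $p\in[p_n,\infty)$ there is $c>0$ such that, for all such $f$,
\[
\|i_{T_*,\mu_f}\|_p^p\geq c\int_{B_{r_0}}f(y)^p\log\frac1{|y|}\,dy .
\]
\end{lemma}

\begin{proof}
Keep only the portion $|\tau|\leq\tau_*/2$ of each geodesic. It does not depend on $v$, and its length element is $|b(y)|\,d\tau\geq\frac12d\tau$. Integrating in $v$, we get
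\[
i_{T_*,\mu_f}\geq r_0\,\Psi_\#\big(f(y)\,dy\,d\tau\big),\qquad(y,\tau)\in B_{r_0}\times[-\tfrac{\tau_*}2,\tfrac{\tau_*}2].
\]
By Lemma \ref{area} and \eqref{Jbound},
\[
\|i_{T_*,\mu_f}\|_p^p\geq c\int_{B_{r_0}}f(y)^p\int_{-\tau_*/2}^{\tau_*/2}\big(|\tau|^k+|y|\big)^{1-p}d\tau\,dy .
\]
Since $p-1\geq\frac1k$ and $|\tau|^k+|y|\leq1$, the inner integrand is at least $(|\tau|+|y|^{1/k})^{-1}$. The inner integral is therefore at least $c\log\frac1{|y|}$.
\end{proof}

\subsection{Failure of summability}

\begin{teo}\label{analytic}
There is an admissible, real-analytic, volume-preserving diffeomorphism $T_*$, defined near a compact set $K_*\subset\Hn$, with the following property. For every $p\in[p_n,\infty)$ there is a probability measure $\mu$ on $K_*$ such that
\[
\mu\in L^p,\qquad(T_*)_\#\mu\in L^p,\qquad i_{T_*,\mu}\notin L^p .
\]
\end{teo}

\begin{proof}
Define $f$ by $f(y)^p=|y|^{-2n}\big(\log\frac1{|y|}\big)^{-2}$. Then $\int_{B_{r_0}}f^p<\infty$, while $\int_{B_{r_0}}f^p\log\frac1{|y|}=\infty$. By \eqref{norms} and Lemma \ref{lower}, we can take for $\mu$ the normalization of $\mu_f$.
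\end{proof}

The marginals in this example are unbounded. They can be made bounded if we place many thin copies of the family side by side, at the price of some regularity of the map.

\begin{teo}\label{bounded}
There are bounded open sets $U^-,U^+\subset\Hn$ and a volume-preserving bi-Lipschitz bijection $T:U^-\to U^+$, which extends to an admissible map on $\overline{U^-}$, with the following property. If $\mu$ is the uniform probability measure on $U^-$, then $T_\#\mu$ is the uniform probability measure on $U^+$, and $i_{T,\mu}$ is absolutely continuous but belongs to no $L^p$ with $p\geq p_n$.
\end{teo}

\begin{proof}
Let $\Pi:\R^{2n}\to\Hn\simeq\R^d$ be an injective linear map, and set
\[
G_\pm(u,v):=\Pi(u)\cdot F_\pm(0,v).
\]
The differential of $G_\pm$ at the origin is invertible unless the range of $\Pi$ contains a certain nonzero vector, namely the right translate to the identity of $\partial_vF_\pm(0,0)$. We choose $\Pi$ so as to avoid both vectors. Decreasing $r_0$, we may assume that $G_\pm$ and $F_\pm$ are bi-Lipschitz on $\mathcal B$.

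Let $\Lambda\geq1$ be a large constant. We choose pairwise disjoint balls $B(u_l,\Lambda\delta_l)\subset B_{r_0}$, $l\in\mathbb N$, such that
\begin{equation}\label{packing}
\sum_l\delta_l^{2n}\log\frac1{\delta_l}=\infty .
\end{equation}
To do so, take disjoint cubes $Q_1,Q_2,\dots$ in $B_{r_0}$. Fill a fixed fraction of $Q_j$ with disjoint balls of a common radius $\Lambda\delta$, where $\delta$ is so small that $|Q_j|\log\frac1\delta\geq1$. The contribution of each cube to \eqref{packing} is then bounded below by a positive constant.

For $y\in B_{\delta_l}$ and $|v|<r_0$, define
\[
H_\pm(l,y,v):=\Pi(u_l)\cdot F_\pm(y,v).
\]
Left translations by elements of a bounded set are uniformly bi-Lipschitz. Hence, with constants independent of $l$,
\[
|H_\pm(l,y,v)-H_\pm(l,\tilde y,\tilde v)|\simeq|y-\tilde y|+|v-\tilde v|,
\]
and $|H_\pm(l,y,v)-G_\pm(u_l,v)|\leq C\delta_l$, where $C$ does not depend on $\Lambda$. If $l\neq l'$, then $|u_l-u_{l'}|\geq\Lambda(\delta_l+\delta_{l'})$. Since $G_\pm$ are bi-Lipschitz, for $\Lambda$ large enough we obtain
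\[
|H_\pm(l,y,v)-H_\pm(l',\tilde y,\tilde v)|\simeq|u_l-u_{l'}|+|v-\tilde v|,\qquad l\neq l'.
\]
It follows that $H_\pm$ are injective, that their images $U^\pm$ are bounded and open, and that $T:=H_+\circ H_-^{-1}$ is bi-Lipschitz. The map $T$ preserves volume because $F_\pm$ and left translations do. Moreover, $x^{-1}\cdot T(x)=F_-(y,v)^{-1}\cdot F_+(y,v)$ stays in a compact subset of $\Hn\setminus L$. So the continuous extension of $T$ to $\overline{U^-}$ is admissible, and $i_{T,\mu}\ll\mathcal L^d$ by Theorem \ref{upper}.

By left invariance, $|U^-|\,i_{T,\mu}=\sum_li_l$, where $i_l$ is a left translate of $i_{T_*,\mu_f}$ with $f$ the characteristic function of $B_{\delta_l}$. For $p=p_n$, Lemma \ref{lower} and \eqref{packing} give
\[
\Big\|\sum_li_l\Big\|_p^p\geq\sum_l\|i_l\|_p^p\geq c\sum_l\delta_l^{2n}\log\frac1{\delta_l}=\infty .
\]
Since $i_{T,\mu}$ has compact support, larger exponents are excluded as well.
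\end{proof}

\begin{Remark}
For comparison, the range \eqref{ccrange} is the correct one for optimal plans; this is the computation behind the sharpness of Juillet's exponent. Let $\mu$ be uniform on a closed ball disjoint from $L$, and let $T\equiv0$. By \eqref{sigma}, the portion $t\geq1-\varepsilon$ of each geodesic lies in a box $\{|w|\leq C\varepsilon,\ |z|\leq C\varepsilon^3\}$. This box has volume $O(\varepsilon^{2n+3})$ and carries traffic at least $c\varepsilon$. If the intensity were in $L^{(2n+3)/(2n+2)}$, H\"older's inequality would make that traffic $o(\varepsilon)$. For $n\geq2$ and
\[
\frac{4n+2}{4n+1}\leq p<\frac{2n+3}{2n+2},
\]
the two theorems above therefore describe a failure that cannot be produced by sending all the mass to one point.
\end{Remark}

\begin{Remark}
Consider the congested problem of \cite[Section 5]{CC} in a bounded domain $\Omega$, with congestion function of growth $p-1$ and prescribed plan $\gamma=(\mathrm{Id}\otimes T)_\#\mu$. A traffic plan has finite cost exactly when its intensity is in $L^p$. If $T$ is smooth and admissible, $\mu\in L^p$, $1<p<p_n$, and the geodesics stay in $\overline\Omega$, then $Q_\gamma$ has finite cost by Theorem \ref{upper}. On the other hand, after a dilation and a left translation, our examples and their geodesics fit inside any $\Omega$. For these data $Q_\gamma$ has infinite cost when $p\geq p_n$. This includes part of the range $p<\frac{2n+2}{2n+1}$ in which Wardrop equilibria are studied in \cite{CC}.
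\end{Remark}

\subsection{The Nikodym maximal function}
For a general plan, it is natural to average the traffic at a scale $\delta>0$. By duality, this leads to the operator
\[
\mathcal N_\delta\phi(x):=\sup_\sigma\int_0^1\frac1{|B(\sigma(t),\delta)|}\int_{B(\sigma(t),\delta)}|\phi(\xi)|\,d\xi\,dt,
\]
where $\sigma:[0,1]\to\Hn$ ranges over the geodesics of length one with $\sigma(0)=x$. For segments in $\R^d$, the Nikodym maximal conjecture asserts that the norm on $L^q$ is $O(\delta^{-\epsilon})$ for all $\epsilon>0$ as soon as $q\geq d$. In $\Hn$, with $n\geq2$, such a bound requires $q\geq2d$.

\begin{teo}\label{nikodym}
Let $1\leq q<k_n+1$, and let $K_*$ be as above. There is $c>0$ such that, for all small $\delta>0$,
\[
\sup_{\|\phi\|_q=1}\|\mathcal N_\delta\phi\|_{L^q(K_*)}\geq c\,\delta^{-\frac{k_n+1-q}{2k_nq}} .
\]
\end{teo}

\begin{proof}
Define $\varepsilon$ and $\varrho$ by $\delta=\varrho^2$ and $\varrho=\varepsilon^k$. Let $O$ be the $\delta$-neighborhood of $\Psi(B_\varrho\times[-\varepsilon,\varepsilon])$, and let $\phi$ be its characteristic function.

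Cover $[-\varepsilon,\varepsilon]$ with $C\varepsilon/\varrho$ intervals $I_j$ of length $\varrho$, centered at points $\tau_j\in[-\varepsilon,\varepsilon]$. Let $s_1,\dots,s_d$ be the singular values of $D\Psi(0,\tau_j)$. They are bounded, and their product is at most $C\varepsilon^k=C\varrho$ by \eqref{Jbound}. By Taylor's formula, the $\delta$-neighborhood of $\Psi(B_\varrho\times I_j)$ lies in a box with sides $C\varrho(s_h+\varrho)$, $1\leq h\leq d$. The volume of this box is at most $C\varrho^{d+1}$. Summing over $j$, we get
\[
|O|\leq C\varepsilon\varrho^d=C\varepsilon^{k+1}\varrho^{2n}.
\]

Now let $x=F_-(y,v)$ with $y\in B_\varrho$ and $|v|<r_0$. These points form a set of measure $c\varrho^{2n}$. The arc of $\Psi(y,\cdot)$ of length one that starts at $x$ has angle $1/|b(y)|\in[\frac12,2]$, so it is a geodesic. Since $\tau_*<\frac18$, for small $\varepsilon$ it contains the portion $|\tau|\leq\varepsilon$, whose length is at least $\varepsilon$. Hence $\mathcal N_\delta\phi(x)\geq\varepsilon$, and
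\[
\frac{\|\mathcal N_\delta\phi\|_{L^q(K_*)}}{\|\phi\|_q}\geq c\,\varepsilon^{1-\frac{k+1}q}.
\]
The claim follows because $\varepsilon=\delta^{1/(2k)}$.
\end{proof}

\end{document}
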